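# PROPER BAYES MINIMAX PROCEDURES WHEN FIVE NORMAL MEANS ARE ADJOINED TO A DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

A statistical decision problem is combined with the estimation of $k\ge5$ unrestricted normal means of known common variance, observed independently, and squared error is added to the loss. The first problem may have any parameter set. It must have a dominated model, a compact action space and a nonnegative lower semicontinuous loss that is bounded or meets a truncation condition. We prove that each of its procedures with bounded risk, paired with the usual estimator of the means, is dominated by a proper Bayes procedure. If the minimax risk is finite, the combined problem therefore has a proper Bayes minimax procedure. Five cannot be replaced by four. Two consequences are given for quadratic loss and known variance. Every estimator of a normal mean that has bounded risk and is translation equivariant in five directions is dominated by a proper Bayes estimator. In white noise, a Sobolev seminorm ball of integer order $s\ge1$ admits a proper Bayes, exactly minimax estimator if and only if $s\ge5$. The priors come from a variational principle and are not explicit.

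*AMS subject classifications.* Primary 62C07, 62C10, 62C20; secondary 62C15.

*Key words and phrases.* Complete class, Fisher information, minimaxity, multivariate normal mean, proper Bayes, variational principle.

**1. Introduction.** A statistician who wants both a frequentist guarantee and a genuine prior distribution needs to know whether the two can be had together. For a $k$-variate normal mean under quadratic loss, the answer changes at dimension five. Brown [4] conjectured that no proper Bayes estimator is minimax when $k\le4$. Strawderman proved this for spherically symmetric priors [23] and found proper Bayes minimax estimators for every $k\ge5$ [22]. Further families are due to Berger [1] and Faith [7].

Fourdrinier, Strawderman and Wells [9] isolated the mechanism. The marginal density of a proper prior is never superharmonic, but its square root can be, and by Stein [20] this suffices for minimaxity. They made the observation into a construction covering many variance mixtures of normals, Student priors among them. The approach has since been developed through integral transforms [10], and Bhagwat, Strawderman and George [2] have used it to obtain proper Bayes versions of the multiple shrinkage estimators of [11].

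These arguments rest on risk calculations for specially chosen priors. General decision theory needs no such structure, but it delivers less. The theorems of Wald [24] and Le Cam [17] show that any procedure is matched or improved by a *limit* of Bayes procedures. On a noncompact parameter space the limit need not be Bayes for any probability distribution. The usual remedy is to admit priors that are improper [4], finitely additive [13] or nonstandard [5].

We show that five normal means offer another remedy. Take a decision problem with parameter $\eta$ satisfying conditions (A1)–(A3) below, and any procedure for it with bounded risk $\rho(\eta)$. Observe independently $X\sim\mathcal N_k(\theta,I_k)$, with $k\ge5$, and add the squared error in estimating $\theta$ to the loss. Then for each $c\in(0,k(k-4))$ some proper Bayes procedure has total risk at most

$$k+\rho(\eta)-\frac{c}{k+1+\|\theta\|^2}\qquad\text{for all }\theta,\eta. \tag{1}$$

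Neither the dimension nor the range of $c$ can be improved in this generality. Strawderman's existence theorem is the case in which the added problem is trivial. That problem may now be nonnormal, nonparametric or a testing problem, and the procedure to be dominated needs no smoothness or Bayesian form.

We also show that, in the combined problem, proper Bayes minimax procedures do almost as well as any given minimax procedure on bounded sets of $\theta$, uniformly in $\eta$. Combinations of independent problems were studied by Gutmann [12] and by Johnstone and Lalley [15], who asked when admissibility survives. Our question is whether the improvement can be proper Bayes.

The proof uses a property of Fisher information: for $k\ge5$, multiplying a positive function by a Gaussian factor lowers its information by an amount that controls the mass of the product. The same operation, preceded by a little smoothing, sends marginals to marginals and does not increase the regret in the added problem. A prior that nearly minimizes the total regret is thus forced to be finite. Obtaining a risk bound from an extremal prior is an idea of Hodges and Lehmann [14]; see Bickel [3] for its Fisher information form. We reach the extremum by a small perturbation, using Ekeland's principle [6], in the spirit of the support point theorem of Phelps [18].

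Section 2 describes the model and the regret. Section 3 constructs the priors and proves sharpness. Section 4 treats regression, smoothness classes and other examples, and Section 5 discusses the limits of the results.

**2. Regret and Fisher information.**

2.1. *The model.* Let $X\sim\mathcal N_k(\theta,I_k)$, $\theta\in\mathbb R^k$. Let $Y$ be independent of $X$ with distribution $P_\eta$, where $\eta$ ranges over an arbitrary nonempty set $H$. One chooses an estimate $\hat\theta$ and an action $a\in A$, with loss

$$\|\hat\theta-\theta\|^2+L(\eta,a).$$

We call the problem of choosing $a$ from $Y$ alone the *companion problem*. We assume the following throughout.

(A1) Each $P_\eta$ has a density $p_\eta$ with respect to a fixed $\sigma$-finite measure $\nu$.

(A2) $A$ is a compact metric space, and each $L(\eta,\cdot):A\to[0,\infty]$ is lower semicontinuous.

(A3) There are increasing sequences of measurable sets $B_j$ in the sample space of $Y$ and $A_j\subset A$ such that

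$$\sup_{\eta\in H,\ a\in A_j}P_\eta(B_j)L(\eta,a)<\infty\qquad\text{for each }j.$$

The $B_j$ exhaust the sample space, and $\bigcup A_j$ contains every action whose loss is finite for some $\eta$.

Every bounded loss satisfies (A3). For quadratic loss on a Euclidean action space, (A2) holds after adjoining a point at infinity with infinite loss.

Procedures may be randomized. A companion procedure $\kappa$ has risk $R_0(\eta,\kappa)$. A procedure $\tau$ for the combined problem may use both observations for both decisions, and has risk $R(\theta,\eta,\tau)$. It is *proper Bayes* if it minimizes the integrated risk under some countably additive probability measure and the minimum is finite. A *bounded* function $\rho$ on $H$ is *attainable* if $R_0(\cdot,\kappa_0)\le\rho$ for some $\kappa_0$.

The priors we construct are families $\Pi=(\Pi_\eta)$ of measures on $\mathbb R^k$, only countably many of them nonzero. They require no $\sigma$-field on $H$. For a finite prior, not necessarily of mass one, put $r(\Pi)=\inf_\tau\int R\,d\Pi$.

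We use the classical compactness theorem for procedures ([17]; see also [21]). Allow $\hat\theta=\infty$, at infinite loss, and identify procedures that agree almost everywhere. The procedures then form a convex set that is compact in the weakest topology making all maps

$$\tau\mapsto\iiint f(x,y,u)\,\tau(du\mid x,y)\,dx\,d\nu(y)$$

continuous. Here $f$ is measurable, continuous in the decision $u$, and has $\sup_u|f|$ integrable. For a finite prior, $\tau\mapsto\int R\,d\Pi$ is affine. It is an increasing limit of such maps, and hence lower semicontinuous.

The next lemma is a form of Fan's theorem on convex inequalities [8].

LEMMA 1. *Let $\Pi$ be a finite prior with $r(\Pi)<\infty$, and let $b$ be a real function on $\mathbb R^k\times H$. Suppose that*

$$r(\Pi+\sigma)\le r(\Pi)+\int b\,d\sigma$$

*for every finite measure $\sigma\ge0$ with finite support. Then some Bayes procedure for $\Pi$ has risk at most $b$ everywhere.*

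PROOF. Fix parameter points $z_1,\dots,z_n$. Let $U$ be the set of $u\in\mathbb R^{n+1}$ such that, for some $\tau$,

$$u_0\ge\int R(\cdot,\tau)\,d\Pi-r(\Pi),\qquad u_i\ge R(z_i,\tau)-b(z_i)\quad(1\le i\le n).$$

This set is nonempty, convex, bounded below and, by compactness, closed. If $0\notin U$, separation gives $\alpha\ge0$ with $\inf_U\alpha\cdot u>0$. As $U$ is bounded below, we may make every $\alpha_i$ positive, and then scale so that $\alpha_0=1$. For the measure $\sigma$ with mass $\alpha_i$ at $z_i$, the infimum equals $r(\Pi+\sigma)-r(\Pi)-\int b\,d\sigma\le0$, a contradiction. Hence any finitely many of the required inequalities hold for some Bayes procedure. Compactness gives all of them at once. $\square$

2.2. *Multiplication by a Gaussian factor.* Put

$$I(m)=\int\frac{\|\nabla m\|^2}{m}\,dx,\qquad w(x)=\frac1{1+\|x\|^2},\qquad e_\lambda(x)=\exp(-\lambda\|x\|^2/2),$$

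with $I(0)=0$. The function $m$ is not normalized and need not be integrable. The letter $C$ denotes a constant that may change from line to line.

LEMMA 2. *Let $k\ge3$, and let $m$ be smooth and positive with $\int wm<\infty$ and $I(m)<\infty$. Then*

$$I(m)\ge(k-2)^2\int wm\,dx, \tag{2}$$

*and for every $\lambda>0$,*

$$I(e_\lambda m)\le I(m)-k(k-4)\int\frac{1-e_\lambda}{\|x\|^2}\,m\,dx. \tag{3}$$

PROOF. Let $\gamma=\nabla\log m$. If $V$ is a smooth vector field with $\|V\|^2+|\operatorname{div}V|\le Cw$, then

$$\int (V\cdot\gamma)\,m=-\int(\operatorname{div}V)\,m. \tag{4}$$

Indeed, both integrals converge absolutely, and a smooth cutoff at radius $n$ produces an error of at most $C\int_{\|x\|>n}wm$.

Expand $\int\|\gamma+(k-2)wx\|^2m\ge0$ and apply (4). Since $\operatorname{div}(wx)\ge(k-2)w$ and $\|wx\|^2\le w$, we obtain (2), which is a form of Hardy's inequality.

For (3), write $e=e_\lambda$ and take the smooth field

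$$V=2\lambda e\,x-2k\frac{1-e}{\|x\|^2}\,x,\qquad -\operatorname{div}V=2\lambda^2\|x\|^2e+2k(k-2)\frac{1-e}{\|x\|^2}.$$

For $x\ne0$,

$$\|\gamma\|^2-e\|\gamma-\lambda x\|^2=(1-e)\Big\|\gamma+\frac{kx}{\|x\|^2}\Big\|^2+V\cdot\gamma-k^2\frac{1-e}{\|x\|^2}-\lambda^2\|x\|^2e.$$

Integrating against $m$ and using (4) gives

$$I(m)-I(em)=\int\left\{(1-e)\Big\|\gamma+\frac{kx}{\|x\|^2}\Big\|^2+k(k-4)\frac{1-e}{\|x\|^2}+\lambda^2\|x\|^2e\right\}m\,dx.$$

The first and third terms are nonnegative. $\square$

The constant in (3) is tied to the square root condition of [9]. The tail $m=\|x\|^{-k}$ lies on the boundary of integrability, and for it $4\Delta\sqrt m/\sqrt m=-k(k-4)/\|x\|^2$.

2.3. *The regret of a prior.* Let $k\ge3$, and fix an attainable $\rho$ together with a procedure $\kappa_0$ attaining it. For a nonnegative summable family $q=(q_\eta)$, define

$$r_0(q)=\inf_\kappa\sum_\eta q_\eta R_0(\eta,\kappa),\qquad J(q)=\sum_\eta q_\eta\rho(\eta)-r_0(q)\ge0.$$

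The infimum may be restricted to procedures with bounded risk. To see this, let $\kappa$ have finite integrated risk. Keep its action when $Y\in B_j$ and the action lies in $A_j$, and otherwise use $\kappa_0$. The new procedure has bounded risk by (A3). For each $\eta$ with $q_\eta>0$, the probability of replacement tends to zero as $j\to\infty$. Since $\sum q_\eta\rho(\eta)<\infty$, the integrated loss incurred on replacement tends to zero by dominated convergence. Thus

$$J(q)=\sup\Big\{\sum_\eta q_\eta[\rho(\eta)-R_0(\eta,\kappa)]:\ \kappa\text{ has bounded risk}\Big\}. \tag{5}$$

So $J$ is a supremum of continuous linear forms on $\ell^1(H)$. In particular, it is positively homogeneous and lower semicontinuous, and it obeys Jensen's inequality. The families $q$ carried by a fixed countable set form a separable space. On that space countably many $\kappa$ suffice in (5), by Lindelöf's theorem.

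Let $\phi$ be the standard normal density on $\mathbb R^k$, and put $\bar w=\phi*w$. Jensen's inequality and the bound $w(\theta+z)\le2(1+\|z\|^2)w(\theta)$ give

$$\frac1{k+1+\|\theta\|^2}\le\bar w(\theta)\le Cw(\theta). \tag{6}$$

Let $\mathcal C$ be the set of priors, possibly infinite, with $|\Pi|_w:=\int\bar w\,d\Pi<\infty$. For $\Pi\in\mathcal C$ write

$$m_\eta=\phi*\Pi_\eta,\qquad \mathbf m(x)=(m_\eta(x))_{\eta\in H},\qquad M_y=\sum_\eta p_\eta(y)m_\eta.$$

Each $\mathbf m(x)$ is summable. For almost every $y$, we have $\int wM_y<\infty$, and $M_y$ is either zero or smooth and positive. Convolution with $\phi$ is injective on tempered measures, so

$$|\Pi-\Pi'|_w:=\sum_\eta\int w\,|m_\eta-m'_\eta|\,dx$$

is a metric on $\mathcal C$, and $|\Pi|_w$ is the distance to zero. Define the *regret*

$$D(\Pi)=\int I(M_y)\,d\nu(y)+\int J(\mathbf m(x))\,dx\ \in[0,\infty]. \tag{7}$$

LEMMA 3. (i) *The space $\mathcal C$ is complete, and convergence in $\mathcal C$ implies vague convergence of each $\Pi_\eta$.*

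(ii) *$D$ is lower semicontinuous, and $D(\Pi)\ge(k-2)^2|\Pi|_w$.*

(iii) *If $\Pi$ is finite, then $D(\Pi)=\int(k+\rho)\,d\Pi-r(\Pi)$.*

PROOF. (i) The marginals of a Cauchy sequence $\Pi^n$ converge in $\ell^1(H;L^1(w\,dx))$. For fixed $\eta$, the integrals $\int w\,d\Pi^n_\eta$ are bounded by (6). Thus every subsequence of $\Pi^n_\eta$ has a vaguely convergent subsequence. Along it the marginals converge pointwise to the marginal of the vague limit, because $\phi(x-\theta)/w(\theta)$ vanishes as $\|\theta\|\to\infty$. Hence the $L^1$ limit is a marginal. By injectivity, the vague limit is unique.

(ii) If $\Pi^n\to\Pi$, every subsequence has a further subsequence along which $M^n_y\to M_y$ in $L^1(w\,dx)$ for almost every $y$, and $\mathbf m^n(x)\to\mathbf m(x)$ in $\ell^1(H)$ for almost every $x$. Now

$$I(m)=\sup_V\int(-2\operatorname{div}V-\|V\|^2)\,m\,dx,$$

where $V$ ranges over smooth fields with compact support. Thus $I$, like $J$, is lower semicontinuous, and Fatou's lemma applies to both terms of (7). The lower bound follows from (2).

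(iii) The loss is additive, so the two decisions can be optimized separately. The posterior mean of $\theta$ is $x+\nabla\log M_y(x)$. By orthogonality, its integrated risk is that of $X$ minus $\int I(M_y)\,d\nu$. This is Brown's identity [4], applied conditionally on $Y$.

If the companion procedure $\kappa_x$ is used when $X=x$, the integrated companion loss is

$$\int\sum_\eta m_\eta(x)R_0(\eta,\kappa_x)\,dx\ge\int r_0(\mathbf m(x))\,dx.$$

This bound can be approached measurably: from the countable list following (5), take the first procedure that comes within $\varepsilon\sum_\eta m_\eta(x)$ of $r_0(\mathbf m(x))$. Adding the two parts proves (iii). $\square$

**3. The construction.** The following are our main results.

THEOREM 1. *Assume* (A1)–(A3). *Let $k\ge5$ and $0<c<k(k-4)$, and let $\rho$ be a bounded attainable function. Then there is a proper Bayes procedure $\tau$ such that*

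$$R(\theta,\eta,\tau)\le k+\rho(\eta)-\frac{c}{k+1+\|\theta\|^2}\qquad\text{for all }\theta\in\mathbb R^k,\ \eta\in H.$$

THEOREM 2. *Assume* (A1)–(A3). *Let $k\ge5$, let $\rho$ be a bounded attainable function, and let $\tau_1$ be any procedure with $R(\cdot,\tau_1)\le k+\rho$. For every $\varepsilon>0$ and every bounded set $K\subset\mathbb R^k$, there is a proper Bayes procedure $\tau$ such that $R(\cdot,\tau)<k+\rho$ everywhere and*

$$R(\theta,\eta,\tau)\le R(\theta,\eta,\tau_1)+\varepsilon\qquad\text{for all }\theta\in K,\ \eta\in H.$$

We first introduce the operation on priors that drives both proofs. For $0<\lambda\le1/2$, define $T_\lambda\Pi$ by

$$\int f\,d(T_\lambda\Pi)=(1-\lambda)^{k/2}\int f\big((1-\lambda)\theta,\eta\big)\exp\{-\tfrac12\lambda(1-\lambda)\|\theta\|^2\}\,d\Pi. \tag{8}$$

This is a finite prior for every $\Pi\in\mathcal C$. Let $\phi^\lambda$ be the $\mathcal N_k(0,(1-\lambda)^{-1}I_k)$ density, and put $m^\lambda_\eta=\phi^\lambda*\Pi_\eta$. Completing the square gives

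$$e_\lambda(x)\phi^\lambda(x-\theta)=(1-\lambda)^{k/2}\exp\{-\tfrac12\lambda(1-\lambda)\|\theta\|^2\}\,\phi\big(x-(1-\lambda)\theta\big).$$

Therefore the marginals of $T_\lambda\Pi$ are exactly $e_\lambda m^\lambda_\eta$. Put

$$S_\lambda(\Pi)=\sum_\eta\int\frac{1-e_\lambda}{\|x\|^2}\,m^\lambda_\eta\,dx,$$

$$N(\Pi)=\sum_\eta\int e^{-\|x\|^2/2}m_\eta\,dx=2^{-k/2}\int e^{-\|\theta\|^2/4}\,d\Pi.$$

Both are finite on $\mathcal C$. The functional $N$ is continuous and satisfies $N(\Pi)\le2|\Pi|_w$.

Call a function $g(\theta,\eta)$ *localized* if it is bounded, is Lipschitz in $\theta$ uniformly in $\eta$, and vanishes when $\theta$ lies outside a fixed ball. For such $g$, the map $\Pi\mapsto\int g\,d\Pi$ is continuous on $\mathcal C$. Indeed, Lemma 3(i) handles any finite set of indices $\eta$, and the bound $|g|\le C\bar w$ controls the others uniformly along a convergent sequence.

LEMMA 4. *Let $k\ge5$, let $\Pi\in\mathcal C$, and let $g$ be localized. With $C$ depending only on $k$ and $g$,*

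$$D(T_\lambda\Pi)\le D(\Pi)-k(k-4)S_\lambda(\Pi), \tag{9}$$

$$|T_\lambda\Pi-\Pi|_w\le S_\lambda(\Pi)+C\lambda|\Pi|_w, \tag{10}$$

$$N(T_\lambda\Pi)\ge(1-\lambda)^{k/2}N(\Pi), \tag{11}$$

$$\Big|\int g\,d(T_\lambda\Pi)-\int g\,d\Pi\Big|\le C\lambda|\Pi|_w. \tag{12}$$

PROOF. For (9), we may suppose that $D(\Pi)<\infty$. Write $\phi^\lambda=\psi*\phi$, where $\psi$ is a centered normal density. The Cauchy–Schwarz inequality gives $I(\psi*M_y)\le I(M_y)$. Apply (3) to $\psi*M_y$ and integrate in $y$. The first term of (7) then decreases by at least $k(k-4)S_\lambda(\Pi)$.

For the second term, homogeneity, nonnegativity and Jensen's inequality give

$$J\big(e_\lambda(x)(\psi*\mathbf m)(x)\big)\le J\big((\psi*\mathbf m)(x)\big)\le\int J(\mathbf m(x-z))\psi(z)\,dz.$$

Its integral therefore does not increase, and (9) follows.

For (10), use

$$|e_\lambda m^\lambda_\eta-m_\eta|\le(1-e_\lambda)m^\lambda_\eta+|m^\lambda_\eta-m_\eta|.$$

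Since $w\le\|x\|^{-2}$, the first term contributes at most $S_\lambda(\Pi)$. Differentiation in $\lambda$ shows that $|\phi^\lambda(z)-\phi(z)|\le C\lambda(1+\|z\|^2)e^{-\|z\|^2/4}$. Hence

$$\int w(\theta+z)|\phi^\lambda(z)-\phi(z)|\,dz\le C\lambda\bar w(\theta),$$

which bounds the contribution of the second term.

Inequality (11) follows from (8), since $\frac12\lambda(1-\lambda)+\frac14(1-\lambda)^2=\frac14(1-\lambda^2)\le\frac14$. Finally, take $f=g$ in (8). The resulting integrand, including the factor $(1-\lambda)^{k/2}$, differs from $g$ by at most $C\lambda$. Both vanish outside a fixed ball, on which $\bar w$ is bounded below. This proves (12). $\square$

PROPOSITION 1. *Let $k\ge5$ and $0<c<k(k-4)$, and let $g$ be localized. Suppose that, for some $c'>c$,*

$$D(\Pi)\ge\int g\,d\Pi+c'|\Pi|_w\qquad\text{for all }\Pi\in\mathcal C. \tag{13}$$

*Then some proper Bayes procedure has risk at most $k+\rho-g-c\bar w$ everywhere.*

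PROOF. Choose $\beta>0$ with $c+2\beta<\min\{c',k(k-4)\}$, and define

$$\Phi(\Pi)=D(\Pi)-\int g\,d\Pi-(c+\beta)|\Pi|_w-\log N(\Pi),\qquad\Phi(0)=\infty.$$

This functional is lower semicontinuous on the complete space $\mathcal C$ and is finite at point masses. It is bounded below, because

$$\Phi(\Pi)\ge\beta|\Pi|_w-\log(2|\Pi|_w).$$

For any functional with these properties, Ekeland's principle [6] provides a point $\Pi$ with $\Phi(\Pi)<\infty$ and

$$\Phi(\Pi')\ge\Phi(\Pi)-\beta|\Pi'-\Pi|_w\qquad\text{for all }\Pi'\in\mathcal C. \tag{14}$$

In particular, $\Pi\ne0$ and $D(\Pi)<\infty$.

We show that $\Pi$ is finite. Take $\Pi'=T_\lambda\Pi$ in (14). By Lemma 4 and the triangle inequality,

$$\{k(k-4)-c-2\beta\}\,S_\lambda(\Pi)\le C\lambda|\Pi|_w-\frac k2\log(1-\lambda).$$

Thus $S_\lambda(\Pi)=O(\lambda)$ as $\lambda\downarrow0$. On the other hand, $(1-e_\lambda)/(\lambda\|x\|^2)\to1/2$ and $\phi^\lambda\to\phi$. Fatou's lemma gives

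$$\frac12\sum_\eta\Pi_\eta(\mathbb R^k)\le\liminf_{\lambda\downarrow0}\frac{S_\lambda(\Pi)}\lambda<\infty.$$

Next take $\Pi'=\Pi+\sigma$ in (14), with $\sigma\ge0$ finitely supported. As $N(\Pi+\sigma)\ge N(\Pi)$, we obtain

$$D(\Pi+\sigma)-D(\Pi)\ge\int(g+c\bar w)\,d\sigma.$$

By Lemma 3(iii), this says that

$$r(\Pi+\sigma)\le r(\Pi)+\int(k+\rho-g-c\bar w)\,d\sigma.$$

Lemma 1 now supplies a Bayes procedure for $\Pi$ with the required risk. Normalizing $\Pi$ does not change its Bayes procedures. $\square$

PROOF OF THEOREM 1. By Lemma 3(ii), condition (13) holds with $g=0$ and $c'=(k-2)^2>k(k-4)$. Apply Proposition 1 and (6). $\square$

PROOF OF THEOREM 2. The function $s=k+\rho-R(\cdot,\tau_1)$ is nonnegative and bounded. We first check that it is Lipschitz in $\theta$, uniformly in $\eta$. For fixed $\eta$, write

$$R(\theta,\eta,\tau_1)=\int\ell(x,\theta)\phi(x-\theta)\,dx,$$

where $\ell$ is the expected loss given $X=x$. We have $\|\nabla_\theta\ell\|\le2\sqrt\ell\le1+\ell$, and $\ell(x,\theta)\le2\ell(x,\theta+u)+2$ for each unit vector $u$. Also $\|\nabla\phi(z)\|\le C\sum_u\phi(z-u)$, where $u$ runs over the $2k$ signed coordinate vectors. The norm of the $\theta$-gradient of the integrand therefore has integral at most $C(1+\sup R(\cdot,\tau_1))$. Integration along line segments gives the Lipschitz bound.

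Choose a compactly supported Lipschitz function $\chi(\theta)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Then $\chi s$ is localized. For $\Pi\in\mathcal C$, (9) and Lemma 3(iii) give

$$D(\Pi)\ge D(T_\lambda\Pi)\ge\int s\,d(T_\lambda\Pi)\ge\int\chi s\,d(T_\lambda\Pi).$$

Letting $\lambda\downarrow0$ and using (12), we find that $D(\Pi)\ge\int\chi s\,d\Pi$.

For $0<\alpha<1$, average this inequality with that of Lemma 3(ii). Condition (13) then holds with $g=(1-\alpha)\chi s$ and $c'=\alpha(k-2)^2$. Apply Proposition 1 with $c=\alpha$. The resulting risk is less than $k+\rho$ everywhere, and is at most $R(\cdot,\tau_1)+\alpha\sup s$ on $K\times H$. Take $\alpha$ small. $\square$

COROLLARY 1. *Assume* (A1)–(A3), *and suppose that the companion problem has finite minimax risk $v$. Then the combined problem has minimax risk $k+v$. If $k\ge5$, it has an admissible proper Bayes minimax procedure. Given any minimax $\tau_1$, any $\varepsilon>0$ and any bounded $K\subset\mathbb R^k$, this procedure can be chosen with risk at most $R(\cdot,\tau_1)+\varepsilon$ on $K\times H$.*

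PROOF. By compactness the constant $\rho=v$ is attainable, so the minimax risk is at most $k+v$. For the reverse inequality, average the risk of any procedure over $\theta\sim\mathcal N_k(0,tI_k)$. For each $\eta$, the estimation part is at least $kt/(1+t)$. The remaining part is the risk function of a single randomized companion procedure, so its supremum is at least $v$. Let $t\to\infty$.

Theorems 1 and 2 now apply with $\rho=v$. By compactness and Zorn's lemma, some admissible procedure has risk no larger than the one obtained. It is Bayes for the same prior. $\square$

COMMENT 1. The prior must in general make $\theta$ and $\eta$ dependent. For example, let $Y\sim\mathcal N(\eta,1)$ with quadratic loss and $\rho=1$. Under a proper product prior, the Bayes estimator of $\eta$ ignores $X$ and has risk greater than one somewhere. The maximum risk for $\theta$ is at least $k$, so the total exceeds $k+1$ somewhere.

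COMMENT 2. The normal means may have arbitrarily small weight in the loss. To treat $\alpha\|\hat\theta-\theta\|^2+L$ with $\alpha>0$, apply the results to $L/\alpha$.

We turn to sharpness. The next result applies to all proper priors, not only those constructed above. Its proof adapts the information inequality argument of Stein [19].

THEOREM 3. *Let $k\ge1$. Suppose that $H$ is a measurable space, that $p$ and $L$ are jointly measurable, and that the densities are positive with*

$$|\log p_\eta(y)-\log p_{\eta'}(y)|\le\Lambda(y)\qquad\text{for all }\eta,\eta',y.$$

*Let $q$ be a probability measure on $H$ with finite companion Bayes risk $r_0(q)$ and with $\int E_\eta\Lambda(Y)\,dq<\infty$. Then there is no proper Bayes procedure $\tau$ and constant $C_0\ge0$ such that, for all large $\|\theta\|$,*

$$\int R(\theta,\eta,\tau)\,dq(\eta)\le k+r_0(q)-\frac{k(k-4)}{\|\theta\|^2}+\frac{C_0}{\|\theta\|^4}. \tag{15}$$

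PROOF. Suppose that $\tau$ is Bayes for a probability measure $\Pi$ and satisfies (15). Let $m$ be the marginal density of $X$ under $\Pi$, and $M_y(x)$ that of $(X,Y)$. Put $p_q=\int p_\eta\,dq$ and $f_y=\log(M_y/p_q(y))$. Then $|f_y-\log m|\le\Lambda(y)$, and the estimate of $\theta$ is $x+\nabla f_y(x)$ almost everywhere.

The function $f_y+\|x\|^2/2$ is convex and grows at most quadratically, so $\nabla f_y$ grows at most linearly. Define

$$F(\theta)=\int(\phi*f_y)(\theta)\,p_q(y)\,d\nu(y).$$

Each derivative of $\phi*(f_y-\log m)$ is bounded by a constant times $\Lambda(y)$, so we may differentiate under this integral. By Stein's identity and Jensen's inequality, the $q$-average of the estimation risk is at least $k+2\Delta F+\|\nabla F\|^2$. For fixed $\theta$, the $q$-average of the companion risk is at least $r_0(q)$. Thus, for large $\|\theta\|$,

$$2\Delta F+\|\nabla F\|^2\le-\frac{k(k-4)}{\|\theta\|^2}+\frac{C_0}{\|\theta\|^4}. \tag{16}$$

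Jensen's inequality also gives $e^F\le C\,\phi*m$, so $e^F$ is integrable.

Let $u(t)-kt$ be the mean of $F$ over the sphere of radius $e^t$. Then $\int^\infty e^{u(t)}dt<\infty$, again by Jensen's inequality. Averaging (16) over spheres yields

$$2u''+(u')^2-4u'\le C_0e^{-2t}$$

for large $t$. Put $\zeta=-u'-C_0e^{-2t}/4$. Wherever $\zeta>0$ in this range,

$$\zeta'\ge\tfrac12(u')^2-2u'\ge\tfrac12\zeta^2.$$

A positive value of $\zeta$ would therefore force blow-up in finite time. Hence $u'\ge-C_0e^{-2t}/4$ for large $t$, and $u$ is bounded below there. This contradicts the integrability of $e^u$. $\square$

Take $H$ to be a single point and $L=0$. Theorem 3 then shows that (1) fails for $c=k(k-4)$. It also recovers the nonexistence of proper Bayes minimax estimators for $k\le4$, so five is the least dimension for which Corollary 1 holds.

**4. Examples.** In the first two examples, the normal means are already part of the problem.

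4.1. *Estimators that leave five directions unshrunk.* Regression procedures commonly shrink or select some effects while fitting others by least squares.

COROLLARY 2. *Let $U\sim\mathcal N_n(\xi,I_n)$, with loss $\|\delta-\xi\|^2$. Let $V$ be a linear subspace of dimension $k\ge5$, and let the parameter set be any nonempty $\Xi\subset\mathbb R^n$ with $\Xi+V=\Xi$. Suppose that $\delta_0$ has bounded risk on $\Xi$ and*

$$\delta_0(u+v)=\delta_0(u)+v\qquad(u\in\mathbb R^n,\ v\in V).$$

*Then the posterior mean under some proper prior on $\Xi$ has strictly smaller risk than $\delta_0$ at every point of $\Xi$.*

PROOF. Write $U=(X,Y)$ and $\xi=(\theta,\eta)$ along $V$ and $V^\perp$. Equivariance gives $\delta_0=(X+h(Y),\kappa_0(Y))$ for some $h$ and $\kappa_0$. The risk of $\delta_0$ is

$$k+E_\eta\|h(Y)\|^2+\rho(\eta),\qquad\rho(\eta)=E_\eta\|\kappa_0(Y)-\eta\|^2,$$

and $\rho$ is bounded. Let $A$ be the one-point compactification of $V^\perp$, and let $A_j$ and $B_j$ be balls of radius $j$. Condition (A3) holds because $P_\eta(\|Y\|\le j)(j+\|\eta\|)^2$ is bounded in $\eta$. Apply Theorem 1. Under quadratic loss, a Bayes procedure with finite Bayes risk is the posterior mean. $\square$

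The corollary covers the positive-part James–Stein estimator that shrinks toward a regression subspace of dimension at least five. In a normal linear model with known variance, it covers the fitted values of the lasso with a fixed penalty and five linearly independent unpenalized regressors. It also covers subset selection by AIC or BIC when five such regressors are always included. In each case the estimate differs from least squares by a bounded vector, so its risk is bounded. The dominating posterior mean is admissible, and it retains the whole risk reduction of the original estimator at every parameter point.

4.2. *Smoothness classes.* Observe independent $U_i\sim\mathcal N(\xi_i,1)$, $i\ge1$, under squared $\ell^2$ loss. Let $\xi_1,\dots,\xi_k$ be unrestricted, with $k\ge1$. Let $\eta=(\xi_i)_{i>k}$ range over a nonempty closed subset $H$ of the ellipsoid

$$\mathcal E=\Big\{\eta:\sum_{i>k}\eta_i^2/a_i^2\le1\Big\},\qquad a_i>0,\quad\sum_{i>k} a_i^2<\infty.$$

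COROLLARY 3. *In this problem a proper Bayes minimax estimator exists if and only if $k\ge5$.*

PROOF. The set $\mathcal E$ is compact and convex. Projection onto it does not increase the loss, and posterior means lie in it, so we may take $A=\mathcal E$. The companion loss is then bounded and continuous.

Restrict $Y=(U_i)_{i>k}$ to the set where $\sum a_i^2y_i^2<\infty$, which has probability one under every $\eta\in\mathcal E$. With respect to the law at $\eta=0$, its density is

$$p_\eta(y)=\exp\sum_{i>k}(\eta_iy_i-\eta_i^2/2).$$

Thus (A1)–(A3) hold, and Corollary 1 gives existence for $k\ge5$.

For the converse, $\Lambda(y)=2(\sum a_i^2y_i^2)^{1/2}+\sup a_i^2$ bounds the log likelihood ratios, and $E_\eta\Lambda$ is bounded on $H$. All companion risk functions are continuous on the compact set $H$, so there is a least favorable distribution $q$, with $r_0(q)=v$ [24, 17]. If $k\le4$, every minimax estimator satisfies (15) with $C_0=0$. By Theorem 3, it is not proper Bayes. $\square$

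In particular, observe $dU(t)=f(t)\,dt+\sigma\,dW(t)$ on $[0,1]$, with $\sigma$ known and integrated squared error loss. Suppose that $\int(f^{(s)})^2\le B$, for an integer $s\ge1$ and a constant $B>0$. In a suitable orthonormal basis, the $s$ coefficients corresponding to polynomials of degree less than $s$ are unrestricted. The others fill an ellipsoid with $a_i$ of order $i^{-s}$ [16]. Hence, at every noise level, a proper Bayes and exactly minimax estimator of $f$ exists if and only if $s\ge5$.

4.3. *Tests and nonnormal models.* If $A$ is finite and $L$ is bounded, only (A1) is a restriction. Theorem 1 thus applies to every test or selection rule in a dominated model, parametric or not.

It also applies under quadratic loss when $Y=\eta+W$ in $\mathbb R^n$, where $W$ has any known Lebesgue density with mean zero and finite second moment. Chebyshev's inequality verifies (A3) with the balls used in Section 4.1. For $k\ge5$, the estimator $(X,Y)$ is therefore dominated by a proper Bayes estimator, with no symmetry, smoothness or further moments required of $W$.

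**5. Concluding remarks.** The constructions in [2], [9] and [22] give priors that can be written down, and ours does not. In return, it uses very little of the companion problem: the regret $J$ is nonnegative, homogeneous, convex and lower semicontinuous, and the procedures form a compact set. The threshold five comes entirely from inequality (3).

The domination concerns the total risk. The companion part of the Bayes procedure can be worse than the original procedure, with the difference paid for by the savings on the normal means. We also do not claim that every procedure in the combined problem has a proper Bayes improvement. Under its hypotheses, Theorem 3 excludes this for procedures that already save $k(k-4)/\|\theta\|^2$ at infinity, in the sense of (15).

The proof uses normality, a known variance, independence of $X$ and $Y$, and additivity of the loss. These make (9) an exact inequality. The case in which the variance of $X$ is part of the companion parameter is not covered.
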